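# Classifier Features after Any Number of Gradient Steps: A Decomposition with Optimal Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

The features of a trained classifier are often reused on classes it has never seen. For a two-layer network whose sample size $n$, input dimension and width are proportional, Yoo et al. describe these features after one gradient step of constant size. They write the feature matrix as random features plus a spike, with a remainder of operator norm $o(\sqrt n)$. We prove a decomposition after any number of steps, for total step size $\eta$ up to $\sqrt{n/\log n}$, with remainder $O_{\mathbb P}(\eta\sqrt{\log n})$. It holds for non-centered sub-Gaussian data and smooth activations, without Hermite truncation. A matching lower bound shows that this rate is optimal. For $\eta\le n^{1/2-\varepsilon}$, the spike can be chosen with rank bounded independently of the number of steps. We also identify a leading-order spike, absent from the earlier formula, that comes from differences between class covariances. Finally, we compute the Cohesion and Separability of the trained network itself.

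## 1 Introduction

In open-set clustering, a network is trained to classify one set of classes, and its hidden features are then used to group samples from other classes. Yoo et al. [1] study this task in a two-layer model. Their main theorem [1, Theorem 3.3] splits the feature matrix of unseen data into an untrained part, a learned *spike component*, and a remainder $o(\sqrt n)$. It concerns a single step of constant size.

Other work allows one large step [3, 4], or two large steps for the weights alone [5]. These results expand the activation in Hermite polynomials and bound the resulting terms separately, which becomes harder with every additional step. This leaves the following question.

> **How long does gradient descent preserve the structure "initial features plus spike", and how large is the remainder?**

We set up the model in Section 2 and answer the question in Section 3. The proof compares the network with independent copies of one *reference neuron*. Given its head weight, the preactivation of this neuron is nearly Gaussian, and its mean and variance determine the spike. Section 4 draws the consequences for clustering.

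With $\eta$ denoting the sum of the step sizes, our contributions are as follows.

- **Decomposition.** For any number of steps, the remainder is $O_{\mathbb P}(\eta\sqrt{\log n})$ (Theorem 3.3). At the step size of [1], this replaces $o(\sqrt n)$ by $O_{\mathbb P}(\sqrt{\log n})$, or by $O_{\mathbb P}(\log^2n)$ for ReLU (Theorem 3.8).
- **Bounded rank.** If $\eta\le n^{1/2-\varepsilon}$, training creates only a bounded number of spikes (Theorem 3.4).
- **Optimality.** The rate cannot be improved. The largest range of total step sizes in which a remainder $o(\sqrt n)$ is guaranteed is $\eta=o(\sqrt{n/\log n})$ (Theorem 3.5).
- **Transfer.** Cohesion and Separability are governed by an explicit alignment vector with a mean term and a covariance term (Section 4). Without the second term, the decomposition is false for general sub-Gaussian classes.

### 1.1 Related Works

**One gradient step.** Ba et al. [2] proved that the first gradient is nearly of rank one. Moniri et al. [3] proposed a polynomial spike expansion for $\eta=n^{a}$ with $a<1/2$. The closest result is that of Young, Montúfar and Sonthalia [4]. They found that the expansion in [3] omits a change in the preactivation variance. For Gaussian inputs, they proved a corrected expansion with remainder $o(\sqrt n)$ for each fixed Hermite truncation of the activation. They leave the untruncated activation open when the input spectrum does not decay.

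Corollary 3.7 gives such an expansion, with a differently parametrized spike, for mean-field scaling and bounded covariance. We do not treat the diverging input spike, weight decay or NTK scaling of [4]. Complementary results describe limiting spectra, errors or kernels after one step [6–9].

**Several steps.** Wang et al. [10] prove invariance of the bulk spectrum under small steps. Wang, Wu and Fan [11] analyze a fixed number of steps of size $O(1)$. Moniri and Hassani [5] identify the spikes of the weight matrix after two steps of sizes $n^{a_1},n^{a_2}$, with $a_1,a_2<1/2$ and remainder $o(1)$. They use isotropic Gaussian inputs, polynomial activations and the correlation loss. We know of no earlier operator-norm decomposition for an unbounded number of steps with growing total step size, and of no lower bound on the remainder that applies to every spike of bounded rank.

**Proof techniques.** The reference neuron comes from propagation of chaos and mean-field theory [12, 13]. We also use leave-one-out trajectories as in [14], Poincaré bounds on feature covariances as in [15], the matrix Laplace transform [16], and Chatterjee's second-order Poincaré inequality [17]. The sensitivity of *untrained* random features to class covariances is studied in [18].

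## 2 Problem Statement

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $|\cdot|$ for the Euclidean norm on $\mathbb R^P$, and $\mathrm{sv}_k$ for the $k$th largest singular value. The entrywise product is $\odot$. For $r\in\mathbb R^{n\times P}$ with rows $r_k$, put $\|r\|_n=\|r\|_F/\sqrt n$ and $\|r\|_\infty=\max_k|r_k|$. With $Z\sim\mathcal N(0,1)$ and the Hermite polynomials $H_p$, define
$$c_p=\frac{\mathbb E[\sigma(Z)H_p(Z)]}{p!},\qquad \Psi(m,v)=\mathbb E\,\sigma(m+\sqrt v\,Z).$$
Constants $C,c$ never depend on $n$, the number of steps or the step sizes. "W.h.p." means with probability $1-o(1)$.

**Training data.** The training pairs are $(x_k,Y_k)_{k\le n}$, and the unseen inputs are $(\tilde x_i)_{i\le n}$. The inputs form the rows of $X,\tilde X\in\mathbb R^{n\times d}$.

**Network structure in the proportional regime.** Let $C_0^{-1}\le d/n,\,N/n\le C_0$, and fix the number $P$ of outputs. The network is
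$$f(x)=\frac1{\sqrt N}\sum_{j=1}^Na_j\,\sigma(w_j^\top x),\qquad a_j=\frac{g_j}{\sqrt N}\in\mathbb R^P .$$
The columns $w_j^0$ of $W_0$ are uniform on $\mathbb S^{d-1}$. The $g_j$ are either all standard Gaussian, as in [1], or all uniform on $\{\pm1\}^P$, as in [4]. These variables are mutually independent and independent of the data. The matrix $A\in\mathbb R^{N\times P}$ has rows $a_j$.

**Optimization problem.** Let $L(W)=\frac1n\sum_k\mathrm{loss}(Y_k,f(x_k))$. We keep the head fixed and run
$$W_{t+1}=W_t-\eta_t\sqrt N\,\nabla L(W_t),\qquad 0\le t<T .$$
The number of steps $T$ and the deterministic step sizes $\eta_t>0$ may depend on $n$. Put
$$\eta=\sum_t\eta_t,\qquad\theta_t=\eta_t/\sqrt N,\qquad\theta=\eta/\sqrt N .$$
With $\varrho_k(f)=-\nabla_f\mathrm{loss}(Y_k,f)$ and the residuals $r_k^t=\varrho_k(f_t(x_k))$, the update reads
$$w_j^{t+1}=w_j^t+\theta_tG(w_j^t,g_j;r^t),\qquad G(w,g;r)=\frac1n\sum_kx_k\,\sigma'(x_k^\top w)\,r_k^\top g .$$
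We study the feature matrices $F=\sigma(\tilde XW_T)$ and $F_0=\sigma(\tilde XW_0)$.

Set $y_k=\varrho_k(0)$ and $\beta=X^\top y/n$. Our normalization is that of [2, 3]. The spike $c_1\beta A^\top$ of [1] corresponds to $T=1$ and $\eta=1$. In [1], the output factor $N^{-1/2}$ appears in the gradient estimates of the appendix, though not in the displayed loss.

**Assumption 2.1 (Activation).** The function $\sigma$ is $C^3$, and $|\sigma'|,|\sigma''|,|\sigma'''|\le\lambda$.

**Assumption 2.2 (Data).** The training pairs and unseen inputs are mutually independent. Every input $x$ satisfies $\|v^\top x\|_{\psi_2}\le C_0\|v\|$ for all $v$.

Thus the inputs need not be centered or identically distributed, and their coordinates may be dependent.

**Assumption 2.3 (Loss and total step size).** Each $\varrho_k$ is $C_0$-Lipschitz, and $|y_k|\le C_0$. One of the following holds:

- (i) $\eta\le C_0\sqrt{n/\log n}$;
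- (ii) $\eta\le C_0\sqrt n$, and either $T=1$, or $\sigma$ is bounded, or $\sup_{k,f}|\varrho_k(f)|\le C_0$.

The one-vs-one squared loss of [1] is included. There $P=\binom K2$ for $K$ classes, and $y_k\in\{0,\pm1\}^P$ lists the labels of sample $k$ in the pairwise problems. Softmax cross-entropy is also included and has bounded $\varrho_k$.

## 3 Feature Decomposition

We first define the spike.

**Definition 3.1 (Reference neuron and spike component).** Fix the training set. Let $z\sim\mathcal N(0,I_d)$, and let $g$ be an independent copy of $g_1$. Define
$$\bar w^0=\frac z{\sqrt d},\qquad \bar w^{t+1}=\bar w^t+\theta_tG(\bar w^t,g;\bar r^t),\qquad \bar r_k^t=\varrho_k\big(\mathbb E_{z,g}[g\,\sigma(x_k^\top\bar w^t)]\big).$$
Let $m(g)=\mathbb E_z\bar w^T$ and $V(g)=\mathrm{Cov}_z(\bar w^T)$. The *spike component* is the matrix
$$S_{ij}=\Psi\big(\tilde x_i^\top m(g_j),\ \tilde x_i^\top V(g_j)\tilde x_i\big)-\Psi\big(0,\ \|\tilde x_i\|^2/d\big).$$

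Like the spike of [1], $S$ depends on the data and the head but not on $W_0$.

**Theorem 3.2 (Weight Approximation).** Under Assumptions 2.1–2.3,
$$\big\|W_T-W_0-[m(g_1),\dots,m(g_N)]\big\|=O_{\mathbb P}\big(\theta\sqrt{\log n}\big).$$

**Theorem 3.3 (Feature Decomposition).** Under Assumptions 2.1–2.3, for any number of steps,
$$F=F_0+S+\Delta,\qquad \|\Delta\|=O_{\mathbb P}\big(\eta\sqrt{\log n}\big).$$

Both theorems are proved in Appendix B. For activations such as tanh, softplus and GELU, the spike can be replaced by a matrix of bounded rank at no cost in the rate.

**Theorem 3.4 (Bounded Rank).** Suppose in addition that $\sigma$ has bounded derivatives of every positive order, and that $\eta\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. There is an integer $R$, depending only on $\varepsilon$ and $P$, such that
$$\mathrm{sv}_{R+1}(F-F_0)=O_{\mathbb P}\big(\eta\sqrt{\log n}\big),\qquad \mathrm{sv}_{R+1}(W_T-W_0)=O_{\mathbb P}\big(\theta\sqrt{\log n}\big).$$

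The proof is in Appendix C. The next result, proved in Appendix D, shows that the feature bounds are sharp even for a two-class Gaussian mixture.

**Theorem 3.5 (Optimality).** Let $\sigma$ satisfy Assumption 2.1 and not be affine. Take $P=1$, a Gaussian head, the squared loss and uniform labels $Y_k\in\{\pm1\}$. Let $x_k\mid Y_k\sim\mathcal N(Y_k\mu,I)$ with $\|\mu\|\le C_0$, and let $\tilde x_i\sim\mathcal N(0,I)$. Let $T$ be arbitrary and $\eta=o(\sqrt n)$.

Suppose that a random matrix $S'$ has rank at most a fixed $R$, or that it is a function of the data and the head only. Then, for a constant $c>0$, w.h.p.
$$\|F-F_0-S'\|\ge c\min\big\{\eta\sqrt{\log n},\ \sqrt n\big\}.$$

The remainder in Theorem 3.3 is $o_{\mathbb P}(\sqrt n)$ when $\eta=o(\sqrt{n/\log n})$. At $\eta\asymp\sqrt{n/\log n}$, no spike of either kind achieves this.

We now make the spike explicit.

**Definition 3.6 (Alignment).** Let $\gamma_p(x)=\partial_m^p\Psi(0,\|x\|^2/d)$, which equals $p!\,c_p$ when $\|x\|^2=d$. Define
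$$b_i=\frac1n\sum_k\gamma_1(x_k)(\tilde x_i^\top x_k)\,y_k,\qquad u_i=\frac1{nd}\sum_k\gamma_2(x_k)(\tilde x_i^\top x_k)^2\,y_k,$$
$$Q_i=\mathrm{Cov}_z\Big(\frac1n\sum_k(\tilde x_i^\top x_k)\,\sigma'(x_k^\top z/\sqrt d)\,y_k\Big).$$
The *alignment* of $\tilde x_i$ with the training set is
$$\alpha_i=\gamma_1(\tilde x_i)\,b_i+\gamma_2(\tilde x_i)\,u_i\in\mathbb R^P .$$
For $k\ge1$, put
$$S^{(k)}_{ij}=\sum_{p+q+2s=k}\frac{\gamma_{p+2q+2s}(\tilde x_i)}{p!\,q!\,s!\,2^s}\,(b_i^\top g_j)^p(u_i^\top g_j)^q(g_j^\top Q_ig_j)^s .$$

In particular, $S^{(1)}_{ij}=\alpha_i^\top g_j$. Each $S^{(k)}$ is homogeneous of degree $k$ in $g_j$, so its rank is at most $\binom{P+k-1}k$.

**Corollary 3.7 (Explicit Spikes).** Let Assumptions 2.1–2.3 hold.

(a) For any $T$,
$$\|F-F_0-\theta S^{(1)}\|=O_{\mathbb P}\big(\eta\sqrt{\log n}+\eta^2\big).$$

(b) If $T=1$, then with $v_i=\|\tilde x_i\|^2/d$,
$$S_{ij}=\Psi\big(\theta b_i^\top g_j,\ v_i+2\theta u_i^\top g_j+\theta^2g_j^\top Q_ig_j\big)-\Psi(0,v_i).$$
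If also $\min_iv_i\ge c$ w.h.p. and $\eta=o(\sqrt{n/\log n})$, then for every fixed $\ell\ge1$,
$$\Big\|F-F_0-\sum_{k=1}^\ell\theta^kS^{(k)}\Big\|=O_{\mathbb P}\big(\eta\sqrt{\log n}+n\theta^{\ell+1}\big).$$

Thus $\ell$ terms give a remainder $o_{\mathbb P}(\sqrt n)$ when $\eta=o(n^{\ell/(2\ell+2)})$. These are the thresholds of [3, 4]. The terms containing $u_i$ and $Q_i$ are our counterpart of the variance shift of [4].

Assumption 2.1 excludes the shifted ReLU used in [1], so we treat it separately.

**Theorem 3.8 (ReLU).** Let $\sigma(t)=\max(t,0)-1/\sqrt{2\pi}$ and $T=1$. Let Assumptions 2.2 and 2.3 hold, and suppose that w.h.p. every input has norm at least $c\sqrt d$. Then
$$\|F-F_0-\theta S^{(1)}\|=O_{\mathbb P}\big(\eta\log n+\eta^2\log^2n\big).$$

These two results are proved in Appendices E and F.

## 4 Feature Analysis

In this section we assume the hypotheses of either Corollary 3.7(a) or Theorem 3.8. The proofs are in Appendix G.

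### 4.1 Clustering Criteria Analysis

Let $I_1,I_2$ index two unseen classes, each of size at least $cn$. Let $\bar F_a\in\mathbb R^N$ and $\bar\alpha_a\in\mathbb R^P$ be the averages over $I_a$ of the rows of $F$ and of the $\alpha_i$. We use the sample versions of the criteria of [1], without averaging over the initialization:
$$\text{Cohesion }\ \mathcal C(F)=\|\bar F_1\|^2,\qquad\text{Separability }\ \mathcal S(F)=-\bar F_1^\top\bar F_2 .$$

**Proposition 4.1 (Cohesion and Separability).** Suppose that $c_0=0$, that $\mathbb E(\|\tilde x_i\|-\sqrt d)^2\le C_0$ for all $i$, and that $1\le\eta=o(\sqrt n/\log^2n)$. Then
$$\mathcal C(F)-\mathcal C(F_0)=\eta^2\big(|\bar\alpha_1|^2+o_{\mathbb P}(1)\big),$$
$$\mathcal S(F)-\mathcal S(F_0)=\eta^2\big(-\bar\alpha_1^\top\bar\alpha_2+o_{\mathbb P}(1)\big).$$

To leading order, Cohesion therefore grows with the size of the alignment. In binary classification, training raises Separability when the two alignments have opposite signs and lowers it when their signs agree. In [1], these trends were obtained by numerically evaluating formulas for a polynomial surrogate. Here they are proved for the trained network.

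### 4.2 Spike Component Analysis

For Gaussian classes with identity covariance, the alignment reduces to the train-unseen similarity $\beta^\top\mu$ of [1].

**Proposition 4.2 (Identity covariances).** Suppose that the labels are deterministic with $\sum_ky_k=0$, and that every input is Gaussian with identity covariance. Let unseen class $a$ have mean $\mu_a$. Then
$$\|\theta S^{(1)}-c_1^2\eta\,\tilde X\beta A^\top\|=O_{\mathbb P}(\eta),\qquad \bar\alpha_a=c_1^2\beta^\top\mu_a+O_{\mathbb P}(n^{-1/2}).$$

In general the term $u_i$ cannot be dropped. Recall the spike of [1], which is
$$s_L=\sum_{1\le k\le \log n}c_1^kc_k(\tilde X\beta A^\top)^{\circ k},$$
where the powers are entrywise.

**Proposition 4.3 (Covariance spike).** Let $c_2\ne0$ and $P=1$, and let $n,d$ be even. Half of the training inputs have $y_k=1$ and are uniform on the sphere of radius $\sqrt d$ in the first $d/2$ coordinates. The others have $y_k=-1$ and are uniform on the corresponding sphere in the last $d/2$ coordinates. Let the two unseen classes have these two laws and $n/2$ samples each. Then
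$$\bar\alpha_1\to4c_2^2,\qquad\bar\alpha_2\to-4c_2^2$$
in probability, although both class means are zero. Moreover, for $T=1$ and $\eta=1$,
$$\|F-F_0-s_L\|=\big(4c_2^2+o_{\mathbb P}(1)\big)\sqrt n .$$
If $F_0$ is replaced by a Hermite truncation, the norm is still at least $c_2^2\sqrt n$ with probability at least $\frac12-o(1)$.

The shifted ReLU has $c_2\neq0$. Hence Theorem 3.3 of [1] needs either a condition on the class covariances or this additional spike. The example also shows that features can transfer when $\beta^\top\mu=0$. In Proposition 4.1, both criteria then gain $(16c_2^4+o_{\mathbb P}(1))\eta^2$.

## 5 Conclusion

The remainder in the feature decomposition is controlled by the total step size, however that total is divided into steps. Its optimal order is $\eta\sqrt{\log n}$ until it reaches the bulk scale $\sqrt n$. The leading spike compares an unseen input with both the means and the covariances of the training classes, and it determines the gains in Cohesion and Separability.

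### 5.1 Limitations and Future Works

The head is not trained, the number of outputs is fixed, and Assumption 2.2 forces bounded class means and covariances. For ReLU we treat only one step and the first-order spike. For $T>1$, the higher-order spikes are given by a recursion rather than a closed form, and our rank bound is not optimized. It would be interesting to count these spikes exactly, as [5] does for the weights after two steps. We report no experiments.

## Appendix A. Supplementary Lemmas

By Bernstein's inequality and a net argument, there is a constant $C_1$ such that the events
$$\mathcal E=\{\|X\|\le C_1\sqrt n\},\qquad\tilde{\mathcal E}=\{\|\tilde X\|\le C_1\sqrt n\}$$
hold w.h.p. Throughout, $\theta\le C$. We often use that all weights are independent of $\tilde X$, so that Assumption 2.2 applies to $\tilde x_i$ conditionally on them. We also use the Gaussian Poincaré inequality $\mathrm{Var}\,h(z)\le\mathbb E\|\nabla h(z)\|^2$.

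The following notion covers both the network and the reference neuron. Take a probability space with law $\pi$, carrying $w^0\in L^2(\pi)$ and a head $g$ with $\mathbb E_\pi e^{|g|^2/8}\le C$. A *system* is a recursion
$$w^{t+1}=w^t+\theta_tG(w^t,g;r^t),$$
where each $r^t$ is constant on this space. Its displacement is $D^t=w^t-w^0$, and its output is $f^t_k=\mathbb E_\pi[g\,\sigma(x_k^\top w^t)]$. On $\mathcal E$, the definitions give
$$\|G(w,g;r)\|\le C|g|\,\|r\|_n,\qquad\|\nabla_wG(w,g;r)\|\le C|g|\,\|r\|_\infty .\tag{1}$$
The outputs $f,\hat f$ of two weight fields $w,\hat w$ satisfy
$$\|f-\hat f\|_n\le C\,\mathbb E_\pi\big[|g|\,\|w-\hat w\|\big].\tag{2}$$

**Lemma A.1 (Stability).** On $\mathcal E$ the following hold.

(a) If $r_k^t=\varrho_k(f^t_k)$ for all $k,t$, and $\|f^0\|_n\le1$, then $\|r^t\|_n\le C$ and $\|D^t\|\le C\theta|g|$. Moreover,
$$\|D^T-\theta G(w^0,g;y)\|\le C\theta|g|\big(\|f^0\|_n+\theta+\theta|g|\big).\tag{3}$$

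(b) Let $w,\hat w$ be systems with the same head, and put $\zeta=\|w^0-\hat w^0\|$. Suppose that for all $s<t$,
$$\|\hat r^s\|_\infty\le R,\qquad\|r^s-\hat r^s\|_n\le C_0\|f^s-\hat f^s\|_n+\epsilon_s .$$
Then
$$\|D^t-\hat D^t\|\le C'e^{C'|g|}\Big(R\theta\zeta+\theta\|\zeta\|_{L^2(\pi)}+\sum_{s<t}\theta_s\epsilon_s\Big),$$
where $C'$ depends on $R$ only through an upper bound on $R\theta$.

*Proof.* (a) By (1) and (2),
$$\|r^t\|_n\le C_0(1+\|f^t\|_n)\le C+C\sum_{s<t}\theta_s\|r^s\|_n .$$
The discrete Grönwall inequality gives the first two claims. Hence $\|r^t-y\|_n\le C(\|f^0\|_n+\theta)$. To obtain (3), apply (1) to
$$G(w^t,g;r^t)-G(w^0,g;y)=G(w^t,g;r^t-y)+\big[G(w^t,g;y)-G(w^0,g;y)\big]$$
and sum over $t$.

(b) Put $e_s=\|D^s-\hat D^s\|$ and $E_s=\sum_{q<s}\theta_q\|r^q-\hat r^q\|_n$. The same splitting gives, for $s\le t$,
$$e_s\le C|g|(E_s+R\theta\zeta)+CR|g|\sum_{q<s}\theta_qe_q .$$
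Therefore $e_s\le C|g|e^{CR\theta|g|}(E_s+R\theta\zeta)$. By (2) and Cauchy–Schwarz, for $s<t$,
$$\|r^s-\hat r^s\|_n\le C'\big(E_s+\|\zeta\|_{L^2(\pi)}\big)+\epsilon_s .$$
A second use of Grönwall's inequality gives $E_t\le C'(\theta\|\zeta\|_{L^2(\pi)}+\sum_{s<t}\theta_s\epsilon_s)$. Substitute this into the bound on $e_t$. ∎

The reference neuron is a system with $\bar f^0=0$, because $\mathbb Eg=0$. The network is a system with $\pi$ uniform on the $N$ neurons. Its moment condition holds w.h.p. by the law of large numbers. Also $\|f^0\|_n=O_{\mathbb P}(n^{-1/2})$, since each $f_k^0$ averages $N$ independent centered terms of bounded variance. Thus part (a) applies to both.

Part (b) needs a uniform bound on the residuals, which we obtain by leaving out one sample. Let $\bar D^{t,k}$ and $G^{t,k}$ be the displacement and drift of the reference neuron when $x_k$ and $\varrho_k$ are replaced by $0$. Let $\mathcal E_k\supset\mathcal E$ be the event that this modified data matrix has norm at most $C_1\sqrt n$. These objects are independent of $x_k$. On $\mathcal E_k$, Lemma A.1(a) gives $\|G^{t,k}\|\le C|g|$.

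**Lemma A.2 (Leave-one-out).** There is an event $\mathcal G\subset\mathcal E$, determined by the training set and holding w.h.p., on which $\max_{t<T}\|\bar r^t\|_\infty\le C$ and
$$|x_k^\top\bar D^t|\le|x_k^\top\bar D^{t,k}|+C\theta e^{C|g|}\qquad\text{for all }k,t,z,g.\tag{4}$$

*Proof.* Suppose that $\|\bar r^s\|_\infty\le R$ for $s<t$. The leave-one-out process is a system for the original data whose $k$th residual is zero. Apply Lemma A.1(b) with $\hat w=\bar w$, $\zeta=0$ and $\epsilon_s=R/\sqrt n$. Since $\|x_k\|\le C_1\sqrt n$,
$$|x_k^\top(\bar D^t-\bar D^{t,k})|\le C'e^{C'|g|}R\theta .\tag{5}$$
It therefore suffices to bound the residuals. Under Assumption 2.3(ii) this is immediate.

Under Assumption 2.3(i), put
$$U_k=\sum_{s<T}\theta_s\,\mathbb E_{z,g}\big[|g|\,|x_k^\top G^{s,k}|\big].$$
The triangle inequality, conditionally on the other samples, gives $\|U_k\mathbf 1_{\mathcal E_k}\|_{\psi_2}\le C\theta$. So w.h.p. $\max_kU_k\le C\theta\sqrt{\log n}\le C_2$. On this event, $\bar f^0=0$ and (5) give
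$$|\bar r_k^t|\le C_0\big(1+\lambda\,\mathbb E_{z,g}[|g|\,|x_k^\top\bar D^t|]\big)\le C_0(1+\lambda C_2)+C''R\theta ,$$
where $C''$ does not depend on $R$ as long as $R\theta\le1$. Take $R=C_0(1+\lambda C_2)+1$. Since $\theta\to0$, the right side is at most $R$ for large $n$. Induction on $t$ finishes the proof. ∎

**Lemma A.3 (Independent columns).** Let $(\xi_j,g_j)_{j\le N}$ be i.i.d. copies of $(\xi,g)$, with $\xi\in\mathbb R^p$ and $p\le Cn$. Suppose that
$$\|\xi\|\le\kappa|g|,\qquad\big\|\mathbb E[e^{|g|^2/8}\xi\xi^\top]\big\|\le C\kappa^2\,\frac{\log n}n .$$
Then $\|[\xi_1,\dots,\xi_N]\|\le C\kappa\sqrt{\log n}$ with probability at least $1-1/n$.

*Proof.* Let $s=1/(8\kappa^2)$. Since $e^{s\xi\xi^\top}\preceq I+se^{s\|\xi\|^2}\xi\xi^\top$, we have $\|\mathbb Ee^{s\xi\xi^\top}\|\le\exp(C\log n/n)$. The Ahlswede–Winter inequality [16] states that
$$\mathbb P\Big(\Big\|\sum_j\xi_j\xi_j^\top\Big\|\ge u\Big)\le p\,e^{-su}\,\|\mathbb Ee^{s\xi\xi^\top}\|^N .$$
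Take $u$ to be a large multiple of $\kappa^2\log n$. ∎

The last lemma is a form of the inequality of [17] that needs no lower bound on the variance.

**Lemma A.4 (Gaussian approximation).** If $h\in C^2(\mathbb R^d)$ has bounded gradient and Hessian, then
$$\big|\mathbb E\sigma(h(z))-\Psi(\mathbb Eh,\mathrm{Var}\,h)\big|\le\lambda\,\sup\|\nabla h\|\,\big(\mathbb E\|\nabla^2h(z)\|^2\big)^{1/2}.$$

*Proof.* Let $m=\mathbb Eh$ and $v=\mathrm{Var}\,h$. With $z'$ an independent copy of $z$, put
$$\tau(z)=\int_0^1\mathbb E_{z'}\big\langle\nabla h(z),\nabla h(sz+\sqrt{1-s^2}\,z')\big\rangle\,ds .$$
The Gaussian covariance identity gives $\mathbb E[(h-m)\phi(h)]=\mathbb E[\phi'(h)\tau]$ for Lipschitz $\phi\in C^1$. In particular $\mathbb E\tau=v$. For $h_t=m+\sqrt t\,(h-m)+\sqrt{(1-t)v}\,Z$, it follows that
$$\frac d{dt}\mathbb E\sigma(h_t)=\tfrac12\,\mathbb E[\sigma''(h_t)(\tau-v)] .$$
The error is thus at most $\frac\lambda2(\mathrm{Var}\,\tau)^{1/2}$. Poincaré's inequality gives $\mathrm{Var}\,\tau\le4\sup\|\nabla h\|^2\,\mathbb E\|\nabla^2h\|^2$. ∎

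## Appendix B. Proof of Theorems 3.2 and 3.3

Condition on a training set in $\mathcal G$. Write $w_j^0=z_j/\|z_j\|$ with independent standard Gaussian $z_j$, and let $\bar w_j^t$ be the reference trajectory at $(z_j,g_j)$. Put
$$\delta(z,g)=\sigma(\tilde X\bar w^T)-\sigma(\tilde X\bar w^0),\qquad\bar S=\big[\mathbb E_z\delta(z,g_j)\big]_{j\le N}.$$
Then $\Delta=\Delta_1+\Delta_2+\Delta_3$, where
$$\Delta_1=F-F_0-[\delta(z_j,g_j)]_j,\qquad\Delta_2=[\delta(z_j,g_j)]_j-\bar S,\qquad\Delta_3=\bar S-S .$$

**Bound on $\Delta_1$.** Apply Lemma A.1(b) with $\pi$ uniform on the neurons, $\hat w_j^t=\bar w_j^t$ and $\hat r^t=\bar r^t$. The output $\hat f^s$ is an average of $N$ i.i.d. terms with mean $\bar f^s$. So we may take $\epsilon_s=C_0\|\hat f^s-\bar f^s\|_n$, and
$$\mathbb E\epsilon_s^2\le\frac C{Nn}\,\mathbb E\big[|g|^2\|\sigma(X\bar w^s)\|^2\big]\le\frac Cn .$$
Thus $\sum_s\theta_s\epsilon_s=O_{\mathbb P}(\theta/\sqrt n)$, whatever $T$ is. The initial distance $\zeta_j=\big|\|z_j\|/\sqrt d-1\big|$ is independent of $g_j$ and has $\mathbb E\zeta_j^2\le C/n$. Hence
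$$\sum_j\|D_j^T-\bar D_j^T\|^2=O_{\mathbb P}(\theta^2).\tag{6}$$

For real numbers $h,e,\bar h,\bar e$,
$$\big|[\sigma(h+e)-\sigma(h)]-[\sigma(\bar h+\bar e)-\sigma(\bar h)]\big|\le\lambda|e-\bar e|+\lambda|\bar e|\,|h-\bar h| .$$
Apply this entrywise and integrate over $\tilde X$:
$$\mathbb E_{\tilde X}\|\Delta_1\|_F^2\le Cn\sum_j\big(\|D_j^T-\bar D_j^T\|^2+\theta^2|g_j|^2\zeta_j^2\big)=O_{\mathbb P}(n\theta^2).$$
So $\|\Delta_1\|=O_{\mathbb P}(\eta)$.

**Proof of Theorem 3.2.** The residuals $\bar r^t$ do not depend on $(z,g)$. The Jacobian $J_{s,t}=\partial\bar w^t/\partial\bar w^s$ is therefore a product of matrices $I+\theta_q\nabla_wG$. By (1) and Lemma A.2,
$$\|J_{s,t}\|\le e^{C|g|},\qquad\|J_{s,t}-I\|\le C\theta e^{C|g|}.\tag{7}$$
Let $\xi=\bar D^T-m(g)$. Then $\mathbb E_z\xi=0$ and $\|\xi\|\le C\theta|g|$. By Poincaré's inequality and (7), $\|\mathbb E_z\xi\xi^\top\|\le C\theta^2e^{C|g|}/d$. Lemma A.3 with $\kappa=C\theta$, together with (6), proves the theorem.

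**Bound on $\Delta_2$.** Put $q_i=\mathbb E_{z,g}[e^{|g|^2/8}(\tilde x_i^\top\bar D^T)^2]$. The triangle inequality gives $\|q_i\|_{\psi_1}\le C\theta^2$, so w.h.p. $\max_iq_i\le C\theta^2\log n$. Fix $\tilde X$ in $\tilde{\mathcal E}$ with this property.

Let $\xi=\delta-\mathbb E_z\delta$, so that $\|\xi\|\le C\eta|g|$. For a unit vector $v$,
$$\sqrt d\,\nabla_z(v^\top\delta)=(J_{0,T}-I)^\top\tilde X^\top\big(v\odot\sigma'(\tilde X\bar w^T)\big)+\tilde X^\top\Big(v\odot\big[\sigma'(\tilde X\bar w^T)-\sigma'(\tilde X\bar w^0)\big]\Big).$$
Poincaré's inequality gives
$$\mathbb E_z(v^\top\xi)^2\le C\theta^2e^{C|g|}+C\sum_iv_i^2\,\mathbb E_z(\tilde x_i^\top\bar D^T)^2 .$$
Multiplying by $e^{|g|^2/8}$ and integrating over $g$ yields $\|\mathbb E[e^{|g|^2/8}\xi\xi^\top]\|\le C\theta^2\log n$. Lemma A.3 with $\kappa=C\eta$ shows that w.h.p. $\|\Delta_2\|\le C\eta\sqrt{\log n}$.

**Bound on $\Delta_3$.** Fix $i$ and $g$, and let $h(z)=\tilde x_i^\top\bar w^T$. The initial preactivation $\tilde x_i^\top\bar w^0$ is exactly Gaussian. So the corresponding entry of $\Delta_3$ is the quantity bounded in Lemma A.4.

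On $\tilde{\mathcal E}$, (7) gives $\|\nabla h\|\le Ce^{C|g|}$. The chain rule gives
$$\nabla^2h=\frac1d\sum_t\theta_t\,J_{0,t}^\top\Big[\frac1n\sum_k(\tilde x_i^\top J_{t+1,T}\,x_k)\,\sigma'''(x_k^\top\bar w^t)\,(g^\top\bar r_k^t)\,x_kx_k^\top\Big]J_{0,t}.$$
Consequently,
$$\|\nabla^2h\|\le\frac{Ce^{C|g|}}n\sum_t\theta_t\max_k|\tilde x_i^\top J_{t+1,T}\,x_k| .$$
The vectors $J_{t+1,T}x_k$ are independent of $\tilde x_i$ and have norm at most $Ce^{C|g|}\sqrt n$. Each maximum therefore has $L^2(\tilde x_i,z)$ norm at most $Ce^{C|g|}\sqrt{n\log n}$. Minkowski's inequality, Lemma A.4 and integration over $g$ give
$$\mathbb E\big[\mathbf 1_{\tilde{\mathcal E}}(\Delta_3)_{ij}^2\big]\le C\theta^2\,\frac{\log n}n .$$
Summing over the $nN$ entries gives $\|\Delta_3\|_F=O_{\mathbb P}(\eta\sqrt{\log n})$. The three bounds prove Theorem 3.3. ∎

## Appendix C. Proof of Theorem 3.4

We show that the reference trajectory is nearly a polynomial in $g$. For fixed $g$, let $\|\cdot\|_p$ be the $L^p$ norm over $z$ and the data, restricted to $\mathcal G$. Write $a\lesssim\theta^\ell$ if $a\le C\theta^\ell e^{C|g|}$ for all $g$ in the support of its law. Here $C$ may depend on $p$ and $\ell$, but not on time or sample indices.

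Let $\Pi_q$ be the orthogonal projection in $L^2(g)$ onto polynomials of degree at most $q$, applied with all other variables fixed. In a finite orthonormal basis $(\phi_a)$,
$$\Pi_qh(g)=\sum_a\phi_a(g)\,\mathbb E_{g'}[\phi_a(g')h(g')] .$$
By Minkowski's inequality, $\Pi_q$ preserves bounds of the form $\|h\|_p\lesssim\theta^\ell$. By (4) and the independence of $x_k$ and $\bar D^{t,k}$, we have $\|x_k^\top\bar D^t\|_p\lesssim\theta$. The same holds for $\tilde x_i$ by independence. Hence, for fixed $p$ and $q$,
$$\|x_k^\top\Pi_q\bar D^t\|_p\lesssim\theta,\qquad\|\tilde x_i^\top\Pi_q\bar D^t\|_p\lesssim\theta .\tag{8}$$

Define $q_1=0$ and $q_{\ell+1}=1+(\ell-1)q_\ell$. We claim that
$$\|\bar D^t-\Pi_{q_\ell}\bar D^t\|_2\lesssim\theta^\ell\qquad\text{for all }t\le T.\tag{9}$$
For $\ell=1$ this follows from Lemma A.1(a).

Assume (9) for $\ell$, and put $\hat D^s=\Pi_{q_\ell}\bar D^s$. In the drift at time $s$, replace $\sigma'(x_k^\top\bar w^s)$ by
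$$\sum_{p<\ell}\frac{\sigma^{(p+1)}(x_k^\top\bar w^0)}{p!}\,(x_k^\top\hat D^s)^p .$$
The error $e_k$ of this replacement satisfies
$$|e_k|\le C|x_k^\top(\bar D^s-\hat D^s)|+C|x_k^\top\hat D^s|^\ell .$$
Since $\|\bar r^s\|_\infty\le C$, the drift changes by at most $C|g|\,\|e\|/\sqrt n$. By (8), (9) and $\|X\|\le C_1\sqrt n$, this change has $L^2$ norm $\lesssim\theta^\ell$.

Summing with weights $\theta_s$ shows that $\bar D^t$ differs from a polynomial in $g$ of degree at most $q_{\ell+1}$ by $\lesssim\theta^{\ell+1}$. Applying $I-\Pi_{q_{\ell+1}}$ to the difference proves (9) for $\ell+1$.

The same Taylor estimate gives
$$\Big\|\delta_i-\sum_{1\le p<\ell}\frac{\sigma^{(p)}(\tilde x_i^\top\bar w^0)}{p!}\big(\tilde x_i^\top\Pi_{q_\ell}\bar D^T\big)^p\Big\|_2\lesssim\theta^\ell .$$
Average over $z$. Then $\bar S$ is within $O_{\mathbb P}(n\theta^\ell)$ in Frobenius norm of a matrix whose rows are polynomials of degree at most $\ell q_\ell$, evaluated at $g_1,\dots,g_N$. That matrix has rank at most $R=\binom{P+\ell q_\ell}P$. Likewise, by (9), $[m(g_j)]_j$ is within $O_{\mathbb P}(\sqrt n\,\theta^\ell)$ of a matrix of rank at most $R$.

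Choose $\ell=1+\lceil1/(2\varepsilon)\rceil$, so that $\theta^{\ell-1}\le C/\sqrt n$. The bounds on $\Delta_1,\Delta_2$ and Theorem 3.2 complete the proof. ∎

## Appendix D. Proof of Theorem 3.5

Let $M=\max(R+1,2)$ and $\rho=\min\{\frac12\sqrt{\log n},\,c_*/\theta\}$, where $c_*>0$ is a small constant chosen below. Then $\rho\to\infty$ and
$$\theta\rho\sqrt n\asymp\min\{\eta\sqrt{\log n},\sqrt n\}.$$
For large $n$, $\mathbb P(g\in[\rho,\rho+1])\ge n^{-1/2}$. So w.h.p. at least $M$ head weights lie in this interval. Relabel the first $M$ such neurons as $1,\dots,M$. Their initial weights remain i.i.d. and independent of the data and the head.

**Reduction to the first gradient.** For $j\le M$, put
$$G_j=G(w_j^0,1;y),\qquad\chi_j=\sigma'(\tilde Xw_j^0)\odot\tilde XG_j .$$
By (3), $\|D_j^T-\theta\rho G_j\|\le\theta\rho\,(Cc_*+o_{\mathbb P}(1))$. Since $D_j^T$ is independent of $\tilde X$, w.h.p.
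$$\|(\tilde XD_j^T)^{\circ2}\|\le C\sqrt n\,\|D_j^T\|^2\le Cc_*\theta\rho\sqrt n .$$
Taylor's formula then shows that the $j$th column of $F-F_0$ differs from $\theta\rho\chi_j$ by at most
$$\theta\rho\sqrt n\,\big(Cc_*+o_{\mathbb P}(1)\big).\tag{10}$$

**The Gram matrix of the $\chi_j$.** We have $\mu^\top w_j^0\to0$, and $w_j^{0\top}w_l^0\to0$ for $j\ne l$, in probability. The noise $x_k-Y_k\mu$ is independent of the centered label $Y_k$. So the law of large numbers gives $w_l^{0\top}G_j\to0$ for all $j,l\le M$. The law of large numbers over the Gaussian rows of $\tilde X$ now gives
$$\frac1n\chi_j^\top\chi_l=c_1^2\,G_j^\top G_l+\mathbf 1_{j=l}\,\mathrm{Var}(\sigma'(Z))\,\|G_j\|^2+o_{\mathbb P}(1).$$
The first term is a positive semidefinite matrix. Also $\mathrm{Var}(\sigma'(Z))>0$, because $\sigma$ is not affine.

Condition on $w_j^0$ and on $(Y_k,x_k^\top w_j^0)_k$. The component of $G_j$ orthogonal to $\mu$ and $w_j^0$ is then an isotropic Gaussian with variance $n^{-2}\sum_k\sigma'(x_k^\top w_j^0)^2$ per coordinate. Hence
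$$\|G_j\|^2\ge\frac dn\,\mathbb E\sigma'(Z)^2-o_{\mathbb P}(1).$$
So w.h.p. $\mathrm{sv}_M([\chi_1,\dots,\chi_M])\ge c'\sqrt n$, where $c'>0$ does not depend on $c_*$.

**Conclusion.** Choose $c_*$ so that the constant in (10) satisfies $Cc_*\sqrt M\le c'/4$. Then w.h.p. $\mathrm{sv}_M(F-F_0)\ge c'\theta\rho\sqrt n/2$. This proves the claim when $S'$ has rank at most $R$.

Now let $S'$ be a function of the data and the head, and let $v$ be its first column divided by $\theta\rho$. Given the data and the head, $\chi_1$ and $\chi_2$ are i.i.d. If $p$ is the conditional probability that $\|\chi_1-v\|<c'\sqrt n/2$, then
$$\mathbb Ep^2\le\mathbb P\big(\|\chi_1-\chi_2\|<c'\sqrt n\big)\to0 .$$
Thus w.h.p. $\|\chi_1-v\|\ge c'\sqrt n/2$, and (10) gives the claim. ∎

## Appendix E. Proof of Corollary 3.7

(a) By the bounds on $\Delta_1$ and $\Delta_2$, it suffices to compare $\bar S$ with $\theta S^{(1)}$. Condition on a training set in $\mathcal G$. By (3) and Taylor's formula,
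$$\bar S_{ij}=\frac\theta n\sum_k(\tilde x_i^\top x_k)(y_k^\top g_j)\,\mathbb E_z\big[\sigma'(\tilde x_i^\top\bar w^0)\,\sigma'(x_k^\top\bar w^0)\big]+O_{L^2}(\theta^2).$$
Let $(U,U')$ be a centered Gaussian pair with fixed variances. By Gaussian integration by parts (Price's theorem), the first two derivatives of $\mathbb E\sigma'(U)\sigma'(U')$ in the covariance are $\mathbb E\sigma''(U)\sigma''(U')$ and $\mathbb E\sigma'''(U)\sigma'''(U')$. The expectation above therefore equals
$$\gamma_1(\tilde x_i)\gamma_1(x_k)+\gamma_2(\tilde x_i)\gamma_2(x_k)\frac{\tilde x_i^\top x_k}d+O\Big(\frac{(\tilde x_i^\top x_k)^2}{d^2}\Big).$$
The first two terms sum to $\theta\alpha_i^\top g_j$. The last contributes $O_{L^2}(\theta/\sqrt n)$, since $\|\tilde x_i^\top x_k\|_{\psi_2}\le C\sqrt n$. Hence $\|\bar S-\theta S^{(1)}\|_F=O_{\mathbb P}(\eta^2+\eta)$.

(b) Since $\bar r^0=y$, we have $\bar w^1=\bar w^0+\theta G(\bar w^0,g;y)$. Stein's identity gives
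$$\mathrm{Cov}_z\big(\tilde x_i^\top\bar w^0,\ \sigma'(x_k^\top\bar w^0)\big)=\gamma_2(x_k)\,\tilde x_i^\top x_k/d ,$$
and the formula for $S$ follows.

On $\mathcal E\cap\tilde{\mathcal E}$ we have $|u_i|\le C\|X\tilde x_i\|^2/(nd)\le C$, and Poincaré's inequality gives $\|Q_i\|\le C$. On $\mathcal E$, the vector $b_i$ is the image of $\tilde x_i$ under an independent linear map of bounded norm, so it is sub-Gaussian.

Apply Taylor's formula on $[0,\theta]$ to
$$t\mapsto\Psi\big(tb_i^\top g_j,\ v_i+2tu_i^\top g_j+t^2g_j^\top Q_ig_j\big).$$
Since $\theta\max_j|g_j|=o_{\mathbb P}(1)$, w.h.p. the variance stays above $c/2$ for all $i,j$. In that region every derivative of $\Psi$ of positive order is bounded. By the heat equation $\partial_v\Psi=\frac12\partial_m^2\Psi$, the Taylor coefficients are $S_{ij}^{(k)}$. The remainder is at most $C\big(\theta|g_j|(1+|b_i|)\big)^{\ell+1}$, and so has Frobenius norm $O_{\mathbb P}(n\theta^{\ell+1})$. ∎

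## Appendix F. Proof of Theorem 3.8

Let $I+\rho$ be the Gram matrix of all $2n$ inputs after normalization to unit length. W.h.p.,
$$\|\rho\|\le C,\qquad\max_{a,b}|\rho_{ab}|\le\omega:=C\sqrt{\log n/n},\qquad\max_i|b_i|\le C\sqrt{\log n}.\tag{11}$$
For $w$ uniform on the sphere, let $\mathsf s=(\tilde s,s)=(\mathrm{sign}\,\tilde Xw,\ \mathrm{sign}\,Xw)$. Its law is unchanged if $w$ is Gaussian. By the arcsine law, its covariance is $\Lambda=I+\frac2\pi\arcsin\rho$, taken entrywise. Thus $\|\Lambda\|\le C(1+n\omega^3)\le C$.

The following lemma replaces Poincaré's inequality.

**Lemma F.1.** Under (11), every matrix $M$ with zero diagonal satisfies
$$\mathrm{Var}(\mathsf s^\top M\mathsf s)\le C\log^2n\,\|M\|_F^2 .$$

*Proof.* For $a\ne b$ and $c\ne e$, write
$$\mathrm{Cov}(\mathsf s_a\mathsf s_b,\mathsf s_c\mathsf s_e)=\Lambda_{ac}\Lambda_{be}+\Lambda_{ae}\Lambda_{bc}+\kappa_{abce}.$$
The first two terms contribute at most $2\|\Lambda\|^2\|M\|_F^2$ to the variance. If $\{a,b\}=\{c,e\}$, then $|\kappa_{abce}|\le C$. If the pairs share exactly one index, say $a=c$, then $\mathsf s_a^2=1$ gives $\kappa_{abae}=-2\Lambda_{ab}\Lambda_{ae}=O(\omega^2)$.

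For distinct indices, $\mathbb E[\mathsf s_a\mathsf s_b\mathsf s_c\mathsf s_e]$ is a smooth function of the six correlations near zero. A monomial in these correlations corresponds to a multigraph on four vertices, with degrees $d_v$. Differentiating the Gaussian density shows that the corresponding derivative at zero is $\prod_v\mathbb E[\mathrm{sign}(Z)H_{d_v}(Z)]$. The factors vanish for even degrees and equal $\sqrt{2/\pi}$ and $-\sqrt{2/\pi}$ for degrees $1$ and $3$.

With at most three edges, only perfect matchings and stars survive. The matchings cancel the products of entries of $\Lambda$ up to $O(\omega^4)$. Hence
$$\kappa_{abce}=-(2/\pi)^2\,\Sigma_{abce}+O(\omega^4),$$
where $\Sigma_{abce}$ is the sum of $\rho_{ab}\rho_{ac}\rho_{ae}$ and its analogues centered at $b$, $c$ and $e$.

Define $\Sigma$ by this formula for all indices. The symmetric matrix $\kappa+(2/\pi)^2\Sigma$, indexed by pairs, has absolute row sums at most $C(1+n\omega^2+n^2\omega^4)\le C\log^2n$. This also bounds its operator norm. Finally,
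$$\Big|\sum_{a,b,c,e}M_{ab}M_{ce}\,\rho_{ab}\rho_{ac}\rho_{ae}\Big|=\Big|\sum_a(M\rho)_{aa}(\rho M\rho)_{aa}\Big|\le\|\rho\|^3\|M\|_F^2 ,$$
and the other three stars are bounded in the same way. ∎

We now prove the theorem. The first bound in (1) needs only that $\sigma'$ is bounded, and $\|r^0-y\|_n=O_{\mathbb P}(n^{-1/2})$. So replacing $r^0$ by $y$ changes $F$ by $O_{\mathbb P}(\eta)$ in Frobenius norm. After this replacement, put
$$h_{ij}=\tilde x_i^\top w_j^0,\qquad e_{ij}=\theta\,\tilde x_i^\top G(w_j^0,g_j;y).$$
W.h.p. $\max_{i,j}|e_{ij}|\le\epsilon:=C\theta\log n$. In that case,
$$\big|(F-F_0)_{ij}-\sigma'(h_{ij})e_{ij}\big|\le\epsilon\,E_{ij},\qquad E_{ij}=\mathbf 1\{|h_{ij}|\le\epsilon\}.$$

**The nonlinear term.** Fix data that lie in $\mathcal E\cap\tilde{\mathcal E}$ and satisfy (11) and the lower bound on the norms. For $i\ne i'$, the pair $(h_{ij},h_{i'j})$ has a bounded density. So $(EE^\top)_{ii'}$ is binomial with $N$ trials and success probability at most $C\epsilon^2$.

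The off-diagonal part of $EE^\top$ thus has expected squared Frobenius norm at most $Cn^2(n^2\epsilon^4+n\epsilon^2)$. The diagonal entries are at most $N$. Hence $\|E\|=O_{\mathbb P}(\sqrt n+n\epsilon)$. By entrywise domination, the nonlinear term has operator norm at most
$$\epsilon\|E\|=O_{\mathbb P}(\eta\log n+\eta^2\log^2n).$$

**The linear term.** Its columns are i.i.d. copies of
$$\chi=\tfrac\theta4\,(\mathbf 1+\tilde s)\odot B(\mathbf 1+s),\qquad B_{ik}=\tfrac1n(\tilde x_i^\top x_k)\,y_k^\top g .$$
Here $\|B\|\le C|g|$ and $(B\mathbf 1)_i=2b_i^\top g$. For a unit vector $v$,
$$\tfrac4\theta\,v^\top\chi=v^\top B\mathbf 1+(v\odot B\mathbf 1)^\top\tilde s+v^\top Bs+\tilde s^\top\mathrm{diag}(v)B\,s .$$
Since $\|\mathrm{diag}(v)B\|_F\le\|B\|$, Lemma F.1 and (11) give $\mathrm{Var}_w(v^\top\chi)\le C\theta^2|g|^2\log^2n$. Also $\|\chi\|\le C\eta|g|$. Lemma A.3 with $\kappa=C\eta\sqrt{\log n}$ bounds the matrix with columns $\chi-\mathbb E_w\chi$ by $C\eta\log n$ w.h.p.

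For ReLU, $\gamma_1=\frac12$ and $\gamma_2(x)=\sqrt d/(\sqrt{2\pi}\,\|x\|)$. Let $\rho_{ik}$ now denote the correlation of $\tilde x_i$ and $x_k$. Since $|B_{ik}|\le C|g|\omega$,
$$\mathbb E_w\chi_i=\frac\theta4(B\mathbf 1)_i+\frac\theta{2\pi}\sum_kB_{ik}\arcsin\rho_{ik}=\theta\,\alpha_i^\top g+O(\theta|g|\,n\omega^4).$$
The last error has Frobenius norm $O_{\mathbb P}(\theta\log^2n)=o_{\mathbb P}(\eta)$. ∎

## Appendix G. Proofs for the Feature Analysis

*Proof of Proposition 4.1.* Let $\bar F_{0,a}$ be the class average of the rows of $F_0$. We first show that $\|\bar F_{0,a}\|=O_{\mathbb P}(1)$.

On $\tilde{\mathcal E}$, the map $w\mapsto|I_a|^{-1}\sum_{i\in I_a}\sigma(\tilde x_i^\top w)$ is $C$-Lipschitz. At $w=z/\sqrt d$ its variance is therefore at most $C/d$. Since $c_0=0$, its mean is bounded in absolute value by $C$ times the class average of $\big|\|\tilde x_i\|/\sqrt d-1\big|$, which is $O_{\mathbb P}(n^{-1/2})$. Passing to $w=z/\|z\|$ costs $O(n^{-1/2})$ in $L^2$. Summing squares over the $N$ neurons proves the claim.

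By Corollary 3.7(a) or Theorem 3.8,
$$\bar F_a=\bar F_{0,a}+\eta A\bar\alpha_a+e_a,\qquad\|e_a\|=O_{\mathbb P}\Big(\frac{\eta^2\log^2n}{\sqrt n}\Big)=o_{\mathbb P}(\eta).$$
We have $|\bar\alpha_a|=O_{\mathbb P}(1)$ and $A^\top A=I+O_{\mathbb P}(n^{-1/2})$. Since $A$ is centered and independent of $F_0$, also $A^\top\bar F_{0,a}=O_{\mathbb P}(n^{-1/2})$. Expanding $\bar F_a^\top\bar F_{a'}$ gives both formulas. ∎

*Proof of Proposition 4.2.* For a Gaussian input $x$ and $p=1,2$, the difference $\gamma_p(x)-p!\,c_p$ is $O(n^{-1/2})$ in every fixed $L^q$. All fixed moments of $\|X\|/\sqrt n$, $b_i$ and $u_i$ are bounded. Hence
$$b_i=c_1\beta^\top\tilde x_i+O_{L^2}(n^{-1/2}),\qquad u_i=\frac{2c_2}{nd}\sum_k(\tilde x_i^\top x_k)^2y_k+O_{L^2}(n^{-1/2}).$$
Given $\tilde x_i$, the terms of the last sum are independent, so the normalized sum fluctuates by $O_{L^2}(n^{-1/2})$. Its conditional mean is
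$$\frac{2c_2}{nd}\sum_k\big(\|\tilde x_i\|^2+(\tilde x_i^\top\mathbb Ex_k)^2\big)y_k=O_{L^2}(1/d),$$
because $\sum_ky_k=0$. Thus $\alpha_i=c_1^2\beta^\top\tilde x_i+O_{L^2}(n^{-1/2})$. The first claim follows by taking the Frobenius norm, and the second by averaging over $I_a$. ∎

*Proof of Proposition 4.3.* Every input has squared norm $d$, so $\gamma_p=p!\,c_p$. Let $\tilde y_i=\pm1$ indicate the unseen class. The conditional mean of $(\tilde x_i^\top x_k)^2$ is $2d$ if the two inputs lie in the same block of coordinates, and $0$ otherwise. Therefore
$$\alpha_i=c_1^2\beta^\top\tilde x_i+4c_2^2\,\tilde y_i+O_{L^2}(n^{-1/2}).$$
Averaging over each class gives the limits of $\bar\alpha_1$ and $\bar\alpha_2$.

Now let $T=1$ and $\eta=1$. W.h.p. every entry of $\tilde X\beta A^\top$ is $O(\log n/\sqrt n)$. Since the $c_k$ are bounded, the terms of $s_L$ with $k\ge2$ have total Frobenius norm $O(\log^2n)$. Corollary 3.7(a) or Theorem 3.8 then gives
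$$\big\|F-F_0-s_L-4c_2^2\,\tilde yA^\top\big\|=O_{\mathbb P}(\log^2n),$$
while $\|\tilde yA^\top\|=(1+o_{\mathbb P}(1))\sqrt n$.

Finally, let $E$ be the difference between $F_0$ and its Hermite truncation. It is independent of $A$, and
$$\max_\pm\|E\pm4c_2^2\,\tilde yA^\top\|\ge4c_2^2\,\|\tilde yA^\top\| .$$
Since $A$ and $-A$ have the same law, the last claim follows. ∎
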